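\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\points}{\mathcal P}
\newcommand{\lines}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\stab}{\mathsf{STAB}}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\nnr}{\mathsf{rk}_+}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{clm}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newenvironment{subproof}{\begin{proof}[Subproof]}{\end{proof}}

\title{Exact extension complexity of stable set polytopes\\ of bipartite graphs without short cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a bipartite graph $G$ has $n$ vertices, none of them isolated, and $m$ edges, then its stable set polytope $\stab(G)$ has $n+m$ facets. We ask when extra variables allow a description with fewer inequalities. We prove that they never do when $G$ has girth at least $10$: the extension complexity of $\stab(G)$ is then exactly $n+m$, whatever the degrees of $G$. If $G$ only excludes the $4$-cycle and the $1$-subdivision of a fixed biclique, extra variables save at most a constant factor. In contrast, we show that for almost all bipartite graphs $O(n\log^4 n)$ inequalities suffice.
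\end{abstract}

\section{Introduction}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least $r$ such that $P$ is an affine image of a polytope with $r$ facets. It counts the inequalities that a linear program for $P$ must have when additional variables and equations are free.

Exact values are known for few families. Two examples are the cubes and all but the smallest Birkhoff polytopes, where Fiorini, Kaibel, Pashkovich, and Theis \cite{FKPT} showed that no inequality can be saved. Much more is known about growth rates. There are exponential lower bounds for stable set polytopes \cite{FMPTW,GJW} and for matching polytopes \cite{Rothvoss}. Polytopes with a compact formulation have been harder to analyse. For instance, the first superquadratic lower bound for the spanning tree polytope is very recent \cite{PP}.

Let $G$ be a bipartite graph with $n$ vertices and $m$ edges. Except when discussing random graphs, we assume that no vertex is isolated. The \emph{stable set polytope} $\stab(G)$, whose vertices are the characteristic vectors of the stable sets, is defined by the $n+m$ inequalities
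\begin{equation}\label{eq:lp}
x_v\geqslant 0\quad (v\in V(G)),\qquad x_u+x_v\leqslant 1\quad (uv\in E(G)).
\end{equation}
Hence $n\leqslant \xc(\stab(G))\leqslant n+m$.

Aprile, Faenza, Fiorini, Huynh, and Macchia \cite{AFFHM} proposed this range as a test for lower bound methods. Using biclique covers, they proved an upper bound of $O(n^2/\log n)$. They also proved a lower bound of $\Omega(n\log n)$ for incidence graphs of projective planes, and a lower bound of $m=3n/2$ for cubic graphs without $4$-cycles. Hu and Laurent \cite{HL} and Hrube\v{s} and Talebanfard \cite{HT} discuss the remaining gap. These results leave open whether \eqref{eq:lp} can be optimal, even up to a constant factor, once the average degree is large.

Our main result is that large girth alone makes \eqref{eq:lp} optimal, with no loss at all.

\begin{theorem}\label{thm:exact}
If $G$ is bipartite and has girth at least $10$, then $\xc(\stab(G))=n+m$.
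\end{theorem}

For example, the incidence graph of a generalized hexagon of order $q$ has extension complexity $(q+3)(q^6-1)/(q-1)$. The proof also covers explicit graphs with $\Theta(n^{5/4})$ edges that do contain $8$-cycles. Some condition on short cycles is necessary, since one new variable replaces the six edge inequalities of a $K_{2,3}$ by five. Note that $G$ may be disconnected. This case does not follow formally from the connected one, because Shitov showed that extension complexity is not additive under Cartesian products (see \cite{Liu}).

At the price of a constant factor, we can allow cycles of length $6$ and $8$. The \emph{$1$-subdivision} of a graph is obtained by placing one new vertex on each edge.

\begin{theorem}\label{thm:grids}
For every $s\geqslant 2$ there is $\gamma_s>0$ such that $\xc(\stab(G))\geqslant\gamma_s(n+m)$ whenever $G$ is bipartite and contains neither a $4$-cycle nor the $1$-subdivision of $K_{s,s}$.
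\end{theorem}

These theorems are counterparts, for arbitrary linear programs, of a bound of Nechiporuk \cite{Nechiporuk} (see also \cite{JS}). If $G$ has no $4$-cycle, his bound says that a directed network needs $m$ arcs to have $G$ as its reachability relation from one side to the other.

For typical graphs, on the other hand, it is the trivial \emph{lower} bound that is nearly right.

\begin{theorem}\label{thm:upper}
Let $k\geqslant 2$. If no stable set of the bipartite graph $G$ has more than $k$ vertices on each of the two sides, then $\xc(\stab(G))=O(nk^2\log^3k\,\log n)$.
\end{theorem}

In particular, almost all bipartite graphs have extension complexity $O(n\log^4n)$. Biclique covers cannot explain this, as for almost all bipartite graphs they have weight $\Omega(n^2/\log n)$ (see \cite{JS}).

\medskip
\textbf{Paper Organization.} Section \ref{sec:fooling} introduces factorizations and constructs fooling sets of size $m$, both for bipartite graphs and for general packing constraints of large girth. Theorem \ref{thm:exact} is proved in Section \ref{sec:exact}, and Theorem \ref{thm:grids} in Section \ref{sec:grids}. In Section \ref{sec:upper} we prove Theorem \ref{thm:upper} and deduce that excluding a biclique is not enough for a bound of order $m$.

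\section{Factorizations and Fooling Sets}\label{sec:fooling}

Given finitely many valid inequalities for a polytope $P$ and finitely many points of $P$, their \emph{slack matrix} $S$ records the slack of each inequality (a row) at each point (a column). Its \emph{nonnegative rank} $\nnr(S)$ is the least number of nonnegative vectors whose cone contains all columns of $S$.

\begin{theorem}[Yannakakis \cite{Yannakakis}]\label{thm:yan}
If $\dim P\geqslant1$, then $\xc(P)\geqslant\nnr(S)$. Equality holds if the inequalities define $P$ and the points include its vertices.
\end{theorem}

A \emph{factorization} of $S$ consists of nonnegative vectors $g$, called \emph{generators}, and an expression $\sum_g\lambda_g(z)\,g$ with $\lambda_g(z)\geqslant0$ for each column $z$. We say that $z$ \emph{uses} $g$ if $\lambda_g(z)>0$. Since nothing cancels, a generator used by $z$ vanishes in every row in which $z$ vanishes.

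A \emph{fooling set} is a set of positive entries such that $S_{ij'}S_{i'j}=0$ for any two of them, $(i,j)$ and $(i',j')$. No generator contributes to two such entries, so the size of a fooling set is at most $\nnr(S)$.

We call the two sides of $G$ the \emph{points} $\points$ and the \emph{lines} $\lines$, and we write $p\in\ell$ if $p\ell$ is an edge. Two lines \emph{meet} if they have a common point and are \emph{disjoint} otherwise. Two points are \emph{collinear} if they lie on a common line. For $X\subseteq\points$, let $N(X)$ be the set of lines containing a point of $X$.

A \emph{state} is a pair $(X,Y)$ with $X\subseteq\points$ and $N(X)\subseteq Y\subseteq\lines$. It encodes the stable set $X\cup(\lines\setminus Y)$. Thus the slack matrix of \eqref{eq:lp} is a $0/1$ matrix with one column for each state, and this column has a $1$
\begin{itemize}[itemsep=0pt]
\item in the row of a point $p$ if and only if $p\in X$;
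\item in the row of a line $\ell$ if and only if $\ell\notin Y$;
\item in the row of an edge $p\ell$ if and only if $p\notin X$ and $\ell\in Y$.
\end{itemize}
For a generator $g$ of this matrix, let $g|_\ell\in\R^\ell$ be its restriction to the rows of the edges at $\ell$. We say that $g$ \emph{touches} $\ell$ if $g|_\ell\neq0$. A state $(X,Y)$ can only use generators all of whose touched lines are in $Y$.

\begin{defn}
The graph $G$ is \emph{uncrossed} if it has no cycle of length $4$ or $6$, and we can linearly order the points and orient each pair of disjoint lines (as exactly one of $\ell\to k$ and $k\to\ell$) so that the following holds. If $\ell$ and $k$ are disjoint and a point of $\ell$ is collinear with a larger point of $k$, then $\ell\to k$.
\end{defn}

A graph of girth at least $10$ is uncrossed for every order, since two lines are joined by at most one path of length $4$. In any uncrossed graph, the absence of $4$-cycles and $6$-cycles gives:
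\begin{equation}\label{eq:unique}
\text{a point outside a line $\ell$ is collinear with at most one point of $\ell$.}
\end{equation}
In the next two definitions, $G$ is uncrossed, with a fixed order and orientation.

\begin{defn}
A state $(X,Y)$ is \emph{rooted} at a line $\ell\in Y$ if
\begin{enumerate}[label=(R\arabic*),leftmargin=12mm,itemsep=0pt]
\item every point of $X$ outside $\ell$ is collinear with a smaller point of $\ell$;
\item if $k\in Y\setminus\{\ell\}$ meets $\ell$ in $c$, then $X$ contains all points of $k$ larger than $c$;
\item if $k\in Y$ is disjoint from $\ell$, then $\ell\to k$.
\end{enumerate}
\end{defn}

\begin{defn}
For an edge $p\ell$, let $C\coloneqq\{c\in\ell\mid c<p\}$. The \emph{basic state} $z(p,\ell)$ is given by
\[
X\coloneqq C\cup\{d\notin\ell\mid d\text{ is collinear with some }c\in C\text{ with }c<d\},\qquad Y\coloneqq N(X)\cup\{\ell\}.
\]
\end{defn}

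\begin{lem}\label{lem:basic}
The state $z(p,\ell)=(X,Y)$ is rooted at $\ell$. If $k\in Y\setminus\{\ell\}$ meets $\ell$ in $c$, then $c<p$.
\end{lem}

\begin{proof}
Property (R1) holds by definition. Each $k\in Y\setminus\{\ell\}$ contains a point $d\in X$. If $k$ is disjoint from $\ell$, then $d\notin\ell$, so $\ell\to k$ by (R1). Suppose that $k$ meets $\ell$ in $c$. If $d\in\ell$, then $c=d\in C$. Otherwise $d$ is collinear with $c$ and with a point of $C$, so $c\in C$ by \eqref{eq:unique}. In both cases $c<p$, and (R2) follows.
\end{proof}

\begin{lem}\label{lem:separate}
Let $\ell\neq k$ be lines, let $z$ be rooted at $\ell$, and let $z'=z(p,k)$. There are no edges $a\ell$ and $bk$ that both have positive slack at both $z$ and $z'$.
\end{lem}

\begin{proof}
Write $z=(X,Y)$ and $z'=(X',Y')$. Such edges would give $k\in Y$, $\ell\in Y'$ and $b\notin X\cup X'$. If the lines are disjoint, then (R3) gives both $\ell\to k$ and $k\to\ell$, which is impossible. So they meet in a point $c$. By Lemma \ref{lem:basic} we have $c<p$, so $X'$ contains all points of $k$ up to and including $c$. By (R2), $X$ contains all the others. This contradicts $b\notin X\cup X'$.
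\end{proof}

Following \cite{AFFHM}, a fooling set is \emph{tight} if it consists of one entry in each edge row. That paper constructs tight fooling sets for cubic graphs without $4$-cycles. We can now do so for all degrees.

\begin{theorem}\label{thm:fool}
Every uncrossed graph has a tight fooling set.
\end{theorem}

\begin{proof}
In the row $p\ell$, take the column $z(p,\ell)$. This entry is $1$. If $p<p'$ are on $\ell$, then $p\ell$ has slack $0$ at $z(p',\ell)$. Edges at different lines are handled by Lemma \ref{lem:separate}.
\end{proof}

The construction depends neither on bipartiteness nor on the coefficients being $0$ or $1$. We record the general form, although it is not needed later. The \emph{support graph} of a matrix $A$ joins a row $e$ to a variable (column) $v$ when $A_{ev}\neq0$.

\begin{theorem}\label{thm:packing}
Let $A$ be a nonnegative matrix with $m\geqslant2$ rows, at least two nonzero entries in each row, and no zero column. Suppose that its support graph has girth greater than $20$. Then the convex hull of the rows of $A$ has extension complexity exactly $m$. Moreover, for every strictly positive $x^*$, the polytope $\{x\geqslant0\mid Ax\leqslant Ax^*\}$ has extension complexity at least $m$.
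\end{theorem}

\begin{proof}
Order the rows, and pick two distinct variables $h(e)$ and $t(e)$ in the support of each row $e$. An \emph{$e$-path} is a path $v_0e_1v_1\cdots e_jv_j$ in the support graph, with $0\leqslant j\leqslant4$, such that
\begin{itemize}[itemsep=0pt]
\item $v_0=h(e)$, and $v_i=t(e_i)$ if $v_{i-1}=h(e_i)$, while $v_i=h(e_i)$ otherwise;
\item if $j\geqslant1$, then $h(e_1)=v_0$ and $e_1<e$;
\item if $j\geqslant3$, then $h(e_3)=v_2$ and $e_3>e_2$.
\end{itemize}
The ball of radius $9$ around $h(e)$ induces a tree. We can therefore define a vector $w^e$ by setting $w^e(v_0)\coloneqq1$, setting $w^e(v_i)\coloneqq-w^e(v_{i-1})A_{e_iv_{i-1}}/A_{e_iv_i}$ along every $e$-path, and setting $w^e\coloneqq0$ elsewhere.

Let $f$ be a row whose support meets that of $w^e$. The variable of $f$ nearest to $h(e)$ is the end $v_j$ of an $e$-path. If this path extends through $f$ to a longer $e$-path, then the two supports share exactly $v_j$ and $v_{j+1}$, and $(Aw^e)_f=0$. Otherwise they share only $v_j$. Since an $e$-path with $j$ odd always extends, $j$ is then even and $(Aw^e)_f>0$. Hence $Aw^e\geqslant0$ and $(Aw^e)_e>0$.

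Suppose that $e\neq f$, $(Aw^e)_f>0$ and $(Aw^f)_e>0$. We obtain a path $e\,v_0e_1\cdots v_j\,f$ of length at most $10$, and a similar path from $f$ to $e$. By the girth assumption, each is the reverse of the other, so $v_j=h(f)$. If $j=0$, then neither path extending means $f>e$ and $e>f$. If $j=2$, then the $f$-path gives $e_2<f$, so the $e$-path does extend through $f$. If $j=4$, then $e_3>e_2$ and $e_2>e_3$. All three cases are impossible.

Thus the diagonal of the matrix with columns $Aw^e$ is a fooling set. The transpose of this matrix is a slack matrix of the convex hull of the rows, for the inequalities $\langle w^e,\cdot\rangle\geqslant0$. That convex hull is also an image of a simplex with $m$ facets. For the second statement, use the points $x^*-\varepsilon w^e$ with $\varepsilon>0$ small.
\end{proof}

In particular, the edge polytope of any graph of girth at least $11$ with $m\geqslant 2$ edges has extension complexity $m$. (This polytope is the convex hull of the characteristic vectors of the edges.)

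\section{An Exact Lower Bound}\label{sec:exact}

Theorem \ref{thm:fool} accounts for $m$ generators, and the points will give $|\points|$ more by the same method. The lines are harder, because a generator for an edge row may also serve many line rows. We show that any saving obtained in this way forces linear dependencies among the generators that serve the edges. We prove Theorem \ref{thm:exact} in the following form.

\begin{theorem}\label{thm:uncrossed}
If $G$ is uncrossed, then $\xc(\stab(G))=n+m$.
\end{theorem}

\begin{proof}
Fix a factorization of the slack matrix of \eqref{eq:lp}. By Theorem \ref{thm:yan}, it suffices to find $n+m$ distinct generators in it.

Let $T_0$ be the set of generators that vanish in all point rows and all edge rows, and let $W\subseteq\R^\lines$ be their span. Choose $\mathcal B\subseteq\lines$ with $|\mathcal B|=\dim W$ such that no nonzero vector of $W$ vanishes on $\mathcal B$. Then $|T_0|\geqslant|\mathcal B|$.

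Call a generator \emph{private to $\ell$} if it vanishes in all point rows and $\ell$ is the only line it touches. Put $z_\ell\coloneqq(\varnothing,\{\ell\})$. This is the basic state $z(p,\ell)$ for the smallest point $p$ of $\ell$.

\begin{clm}\label{clm:partner}
For each $\ell\notin\mathcal B$ there are a line $\pi(\ell)\in\mathcal B$ and a generator $g_\ell$ that is private to $\ell$, used by $z_\ell$, and positive in the row of $\pi(\ell)$.
\end{clm}

\begin{subproof}
The state $(\varnothing,\varnothing)$ uses only generators in $T_0$, so $\one\in W$. Every generator used by $z_\ell$ is in $T_0$ or is private to $\ell$. Looking at the line rows of $z_\ell$, we get $\one-e_\ell=w+\psi$, where $e_\ell$ is a unit vector, $w\in W$, and $\psi\geqslant0$ is the contribution of the private generators. So $e_\ell+\psi=\one-w$ is a nonzero vector of $W$. It has a nonzero coordinate $\pi(\ell)\in\mathcal B$. As $\pi(\ell)\neq\ell$, this coordinate of $\psi$ is positive.
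\end{subproof}

For each $\ell\notin\mathcal B$ we define an \emph{extra state} $y_\ell$ and assign it to one line. Let $k\coloneqq\pi(\ell)$.
\begin{itemize}
\item If $\ell$ and $k$ are disjoint, let $y_\ell\coloneqq(\varnothing,\{\ell,k\})$. Assign it to $\ell$ if $\ell\to k$, and to $k$ otherwise.
\item If $\ell$ and $k$ meet in $c$, let $X\coloneqq\{d\in k\mid d>c\}$ and $y_\ell\coloneqq(X,N(X)\cup\{\ell,k\})$. Assign it to $\ell$.
\end{itemize}
In the second case, a line $h\in N(X)\setminus\{k\}$ cannot contain $c$, since it shares another point with $k$. By \eqref{eq:unique}, $h$ is therefore disjoint from $\ell$, and $\ell\to h$. So in both cases the extra state is rooted at the line to which it is assigned. Also, every edge at $\ell$ has slack $1$ at $y_\ell$. Finally, $y_\ell$ does not use $g_\ell$, because it vanishes in the row of $\pi(\ell)$.

For each line $\ell$, let $\mathcal Z_\ell$ consist of the basic states $z(p,\ell)$ and the extra states assigned to $\ell$. Let $T_\ell$ be the set of generators that touch $\ell$ and are private to $\ell$ or used by a state in $\mathcal Z_\ell$.

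\begin{clm}\label{clm:disjoint}
The sets $T_\ell$, for $\ell\in\lines$, are pairwise disjoint.
\end{clm}

\begin{subproof}
Suppose $g\in T_\ell\cap T_k$ with $\ell\neq k$. Then $g$ touches both lines, so it is not private. Hence it is used by some $z=(X,Y)\in\mathcal Z_\ell$ and some $z'=(X',Y')\in\mathcal Z_k$, and we have $k\in Y$ and $\ell\in Y'$. By (R3), the two lines meet. By Lemma \ref{lem:separate}, neither state is basic.

Now $z$ is an extra state assigned to $\ell$, and $Y$ contains a line $k\neq\ell$ that meets $\ell$. By construction, this forces $\ell\notin\mathcal B$ and $k=\pi(\ell)\in\mathcal B$. The same argument for $z'$ gives $k\notin\mathcal B$, a contradiction.
\end{subproof}

For a point $c$, let $X_c$ consist of $c$ and all larger points collinear with $c$. Choose a generator $g_c$ that is used by the state $(X_c,N(X_c))$ and is positive in the row of $c$.

\begin{clm}\label{clm:points}
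The generators $g_c$, for $c\in\points$, are distinct and lie outside $T_0$ and all $T_\ell$.
\end{clm}

\begin{subproof}
If $g_c=g_d$, then $d\in X_c$ and $c\in X_d$, so $c=d$. By definition, $g_c$ is not in $T_0$ and is not private.

Suppose that $g_c\in T_\ell$. Then $g_c$ is used by some $z=(X,Y)\in\mathcal Z_\ell$ and is positive on some edge $a\ell$. Thus $c\in X$, $a\notin X\cup X_c$ and $\ell\in N(X_c)$.

If $c\in\ell$, then $z$ is basic, since for an extra state assigned to $\ell$ the set $X$ avoids $\ell$. So $X$ contains all points of $\ell$ up to $c$, and $X_c$ contains the rest. This contradicts $a\notin X\cup X_c$.

If $c\notin\ell$, then $c$ is collinear with a smaller point of $\ell$ by (R1). Since $\ell\in N(X_c)$, it is also collinear with a larger point of $\ell$. This contradicts \eqref{eq:unique}.
\end{subproof}

\begin{clm}\label{clm:count}
$\sum_{\ell\in\lines}|T_\ell|\geqslant m+|\lines|-|\mathcal B|$.
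\end{clm}

\begin{subproof}
Define a linear map $\Phi_\ell\colon\R^{T_\ell}\to\R^\ell$ by $\Phi_\ell(\mu)\coloneqq\sum_{g\in T_\ell}\mu_g\,g|_\ell$. For a state $z$, put $\lambda^\ell(z)\coloneqq(\lambda_g(z))_{g\in T_\ell}$. If every generator that is used by $z$ and touches $\ell$ lies in $T_\ell$, then $\Phi_\ell(\lambda^\ell(z))$ is the vector of slacks at $z$ of the edges at $\ell$. This applies to all $z\in\mathcal Z_\ell$.

For $z=z(p,\ell)$, that vector is the characteristic vector of $\{a\in\ell\mid a\geqslant p\}$. These vectors span $\R^\ell$, so $\Phi_\ell$ is onto and
\[
\sum_{\ell}|T_\ell|=m+\sum_\ell\dim\ker\Phi_\ell .
\]

We now construct a kernel vector for each $\ell\notin\mathcal B$. Let $k\coloneqq\pi(\ell)$. Call $\ell$ \emph{exceptional} if $y_\ell$ is assigned to $k$ and uses a generator $g'_\ell$ that touches both $\ell$ and $k$.

\emph{Case 1: $\ell$ is not exceptional.} Every generator that is used by $y_\ell$ and touches $\ell$ lies in $T_\ell$. Indeed, either $y_\ell\in\mathcal Z_\ell$, or $y_\ell=(\varnothing,\{\ell,k\})$ and all these generators are private to $\ell$. So $\Phi_\ell$ maps both $\lambda^\ell(y_\ell)$ and $\lambda^\ell(z_\ell)$ to $\one$. Their difference lies in $\ker\Phi_\ell$, and its coordinate $g_\ell$ is nonzero.

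\emph{Case 2: $\ell$ is exceptional.} Both $y_\ell=(\varnothing,\{\ell,k\})$ and $z_k$ lie in $\mathcal Z_k$, and both give slack $1$ to all edges at $k$. Hence $\mu^\ell\coloneqq\lambda^k(y_\ell)-\lambda^k(z_k)$ lies in $\ker\Phi_k$. The generator $g'_\ell\in T_k$ touches $\ell$. So it is used neither by $z_k$ nor by $y_h=(\varnothing,\{h,k\})$ for any other exceptional line $h$ with $\pi(h)=k$. Thus the coordinate $g'_\ell$ is positive in $\mu^\ell$ and zero in each such $\mu^h$. The vectors that we place in $\ker\Phi_k$ are therefore linearly independent.

Case 1 places at most one vector in each $\ker\Phi_\ell$ with $\ell\notin\mathcal B$, and Case 2 only involves $\ker\Phi_k$ with $k\in\mathcal B$. So the kernel dimensions add up to at least $|\lines|-|\mathcal B|$.
\end{subproof}

Generators in $T_0$ touch no line. By Claims \ref{clm:disjoint}, \ref{clm:points} and \ref{clm:count}, the number of generators is at least
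\[
|T_0|+|\points|+\sum_\ell|T_\ell|\;\geqslant\;|\mathcal B|+|\points|+m+|\lines|-|\mathcal B|\;=\;n+m. \qedhere
\]
\end{proof}

Dense uncrossed graphs can be cut out of Wenger's graphs \cite{Wenger}, which we describe geometrically as in \cite{Conlon}.

\begin{cor}
There is an explicit infinite family of bipartite graphs with $\xc(\stab(G))=n+m=\Theta(n^{5/4})$.
\end{cor}

\begin{proof}
Let $q$ be an odd prime. The points are the vectors of $\mathbb F_q^4$ with first coordinate in $\{0,\dots,(q-1)/2\}$. Order them by this coordinate, breaking ties arbitrarily. The lines are the $q^4$ affine lines with a direction $(1,t,t^2,t^3)$, $t\in\mathbb F_q$. Each has $(q+1)/2$ points, so $n=\Theta(q^4)$ and $m=\Theta(q^5)$.

Any set of at most four of these directions is linearly independent. Hence every direction that occurs on a cycle of length at most $8$ occurs twice. Consecutive lines of a cycle have different directions, so there are no cycles of length $4$ or $6$, and every $8$-cycle is a parallelogram.

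Let $\ell$ and $k$ be disjoint, and let $(c,d)$ and $(c',d')$ be distinct collinear pairs in $\ell\times k$. By \eqref{eq:unique}, they lie on an $8$-cycle through $\ell$ and $k$, so $d-c=d'-c'$. The integers $d_1-c_1$ and $d'_1-c'_1$ are nonzero, congruent modulo $q$, and less than $q/2$ in absolute value. So they are equal, and the two pairs demand the same orientation of $\{\ell,k\}$. Thus $G$ is uncrossed.
\end{proof}

\section{A Lower Bound in Girth Six}\label{sec:grids}

In this section we prove Theorem \ref{thm:grids}, and $G$ is a graph as in its statement. We no longer try to keep the generators of different lines apart. Instead, we charge each generator to boundedly many vertices and use a rank argument at every vertex, in the spirit of Razborov's rank method \cite{Razborov}. The charging comes from the following lemma.

\begin{lem}\label{lem:ramsey}
There is a constant $\kappa=\kappa(s)$ with the following property. Let $K$ and $L$ be sets of lines such that each line of $K$ meets each line of $L$. Then there are a set $\Lambda$ of at most $2\kappa$ lines and a set $\Gamma$ of at most $\kappa$ points such that any two distinct lines $k\in K\setminus\Lambda$ and $\ell\in L\setminus\Lambda$ meet in a point of $\Gamma$.
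\end{lem}

\begin{proof}
Take a maximal sequence of pairs $(k_i,\ell_i)\in K\times L$ in which all lines are distinct and all intersection points $c_i=k_i\cap\ell_i$ are distinct. Let $\Lambda$ and $\Gamma$ be its lines and points. By maximality, we only need to bound the length of the sequence.

Colour each triple $h<i<j$ by the answers to two questions: do $k_h,k_i,\ell_j$ have a common point, and do $k_h,\ell_i,\ell_j$ have a common point? If the sequence is long enough in terms of $s$, Ramsey's theorem gives a monochromatic set of $t\coloneqq\max\{2s,5\}$ indices. Rename them $1,\dots,t$.

Suppose that the first answer is yes. Then the point $o=k_1\cap k_2$ lies on $\ell_3,\dots,\ell_t$, and $k_3$ and $k_4$ pass through $k_1\cap\ell_t=o$. So $c_3=c_4$, a contradiction. Symmetrically, the second answer is not yes. Therefore $k_1,\dots,k_s$ meet $\ell_{s+1},\dots,\ell_{2s}$ in $s^2$ distinct points. This is a $1$-subdivision of $K_{s,s}$, which $G$ does not contain.
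\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grids}]
Fix a factorization with $r=\xc(\stab(G))$ generators, and order the points arbitrarily. For an edge $c\ell$, let $w(c,\ell)$ be the state $(X,N(X))$ with $X=\{a\in\ell\mid a\leqslant c\}$.

For a generator $g$, let $K$ be the set of lines it touches, and let $L$ be the set of lines $\ell$ such that some $w(c,\ell)$ uses $g$. Each line of $K$ meets each line of $L$. Let $\Lambda_g$ and $\Gamma_g$ be given by Lemma \ref{lem:ramsey}. For a line $\ell$, let $W_\ell\subseteq\R^\ell$ be spanned by $\one$ and the vectors $g|_\ell$ with $\ell\in\Lambda_g$. Call an edge $c\ell$ \emph{good} if
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item there is a vector $f_{c\ell}\in W_\ell^\perp$ with $f_{c\ell}(c)=1$ and $f_{c\ell}(a)=0$ for all $a>c$, and
\item no generator $g$ with $\ell\in\Lambda_g$ is used by $w(c,\ell)$ and touches a line $k\neq\ell$ through $c$.
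\end{enumerate}

\begin{clm}\label{clm:bad}
At most $|\lines|+4\kappa r$ edges are not good.
\end{clm}

\begin{subproof}
An echelon basis of $W_\ell^\perp$ shows that (i) fails for exactly $\dim W_\ell$ points of $\ell$. These dimensions add up to at most $|\lines|+2\kappa r$.

If $g$ touches a line $k\neq\ell$ through $c'\in\ell$, then $w(c,\ell)$ can use $g$ only when $c\geqslant c'$. So each pair $(g,\ell)$ with $\ell\in\Lambda_g$ violates (ii) for at most one $c$. There are at most $2\kappa r$ such pairs.
\end{subproof}

\begin{clm}\label{clm:good}
At most $|\points|+\kappa r$ edges are good.
\end{clm}

\begin{subproof}
Fix a point $c$, and let $D$ be the set of lines $\ell$ such that $c\ell$ is good. Consider the $D\times D$ matrix
\[
\Psi_{k\ell}\coloneqq\sum_{g\,:\,c\in\Gamma_g}\langle f_{ck},g|_k\rangle\;\lambda_g(w(c,\ell)).
\]
A generator used by $w(c,\ell)$ vanishes on the edges $a\ell$ with $a\leqslant c$, and $f_{c\ell}$ vanishes on the others. Hence $\Psi_{\ell\ell}=0$.

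Let $k\neq\ell$, and let $g$ be any generator that is used by $w(c,\ell)$ and has $\langle f_{ck},g|_k\rangle\neq0$. Then $g$ touches $k$. We have $k\notin\Lambda_g$ since $f_{ck}\in W_k^\perp$, and $\ell\notin\Lambda_g$ by (ii). Thus $c=k\cap\ell$ lies in $\Gamma_g$. So the sum defining $\Psi_{k\ell}$ may be taken over all generators. The slacks at $w(c,\ell)$ of the edges at $k$ form the vector $\one-e_c$, and therefore
\[
\Psi_{k\ell}=\langle f_{ck},\one-e_c\rangle=-1.
\]

So $\Psi$ is the identity minus the all-ones matrix, and its rank is at least $|D|-1$. By its definition, its rank is at most $|\{g\mid c\in\Gamma_g\}|$. Summing over $c$ proves the claim.
\end{subproof}

The two claims give $m\leqslant n+5\kappa r$. Since $r\geqslant n$, we conclude that $n+m\leqslant(5\kappa+2)r$.
\end{proof}

Theorem \ref{thm:grids} applies to graphs that are almost as dense as the absence of $4$-cycles permits. Fix $0<\varepsilon<1/2$ and $s>1/\varepsilon$, and keep each edge of the incidence graph of a projective plane independently with probability $n^{-\varepsilon}$. A $1$-subdivision of $K_{s,s}$ has $2s^2$ edges and is determined by its $2s$ branch vertices. So the expected number of copies is at most $n^{2s-2\varepsilon s^2}=o(1)$, and with high probability the extension complexity is $\Theta(n^{3/2-\varepsilon})$.

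\section{A Small Formulation for Almost All Graphs}\label{sec:upper}

In this section we prove Theorem \ref{thm:upper}, which limits how far the previous results can be extended. The construction hashes the small side of a stable set. Perfect hashing was used to build extended formulations by Kaibel, Pashkovich, and Theis \cite{KPT}. Krapivin, Przybocki, and Subercaseaux \cite[Section 4.4]{KPS} use hash tables, under the same hypothesis on $G$, to encode stable sets by short CNF formulas. The next lemma is a version of the two-level scheme of Fredman, Koml\'os, and Szemer\'edi \cite{FKS}.

\begin{lem}\label{lem:hash}
Let $n,k\geqslant2$ and $|U|\leqslant n$. There is a family $\mathcal F$ of $O(k^2\log^3k\,\log n)$ subsets of $U$ with the following property. For every $X\subseteq U$ with $|X|\leqslant k$, the set $U$ has a partition into members of $\mathcal F$ that each contain at most one element of $X$.
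\end{lem}

\begin{proof}
Let $t\coloneqq\lceil\log_2k\rceil+2$. In one \emph{round}, choose independent uniformly random maps $h\colon U\to[k]$ and $h_1,\dots,h_t\colon U\to[t^2]$, and add the $kt^3$ sets $h^{-1}(a)\cap h_j^{-1}(b)$ to $\mathcal F$.

Fix $X$. The probability that some class $h^{-1}(a)$ has more than $t$ elements of $X$ is at most $k/(t+1)!\leqslant k2^{-t}$. If a class has at most $t$ of them, then each $h_j$ is injective on these elements with probability at least $1/2$. So with probability at least $1-2k2^{-t}\geqslant1/2$, every class has such a map $h_j$. Splitting each class by its map then gives the required partition.

There are at most $(n+1)^k$ sets $X$. By the union bound, $\lfloor k\log_2(n+1)\rfloor+1$ independent rounds serve all of them with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We factorize the slack matrix of \eqref{eq:lp}. The point rows and line rows are generated by $n$ unit vectors, so it remains to treat the edge rows. By symmetry, and at the cost of a factor $2$, we may restrict to states $(X,Y)$ with $|X|\leqslant k$.

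Apply Lemma \ref{lem:hash} with $U=\points$. For $F\in\mathcal F$, a line $\ell$ and a point $c$, define the edge sets
\[
E(\ell,F)\coloneqq\{p\ell\mid p\in F\cap\ell\},\qquad
E(c,F)\coloneqq\{ph\mid h\in\lines,\ c,p\in h,\ p\in F\setminus\{c\}\}.
\]
There are at most $n|\mathcal F|$ of them. Given $(X,Y)$, let $\mathcal Q\subseteq\mathcal F$ be a partition for $X$ as in the lemma. For each $F\in\mathcal Q$, select
\begin{itemize}[itemsep=0pt]
\item the sets $E(\ell,F)$ with $\ell\in Y$ and $X\cap F\cap\ell=\varnothing$, and
\item the set $E(c,F)$, if $X\cap F=\{c\}$.
\end{itemize}

We check that the number of selected sets containing an edge $p\ell$ equals its slack. Only the part $F\in\mathcal Q$ containing $p$ matters. First suppose that $X\cap F\cap\ell=\varnothing$. Then $p\notin X$, and no selected set of the second kind contains $p\ell$. The set $E(\ell,F)$ is selected exactly when $\ell\in Y$, as required. Otherwise $X\cap F=\{c\}$ with $c\in\ell$. Then $\ell\in Y$, and $E(\ell,F)$ is not selected. The edge lies in $E(c,F)$ exactly when $p\neq c$, that is, when $p\notin X$.

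So the characteristic vectors of our sets generate the edge rows, and Theorem \ref{thm:yan} completes the proof.
\end{proof}

Let $G(n,n,p)$ be the random bipartite graph with $n$ vertices on each side and edge probability $p$. Together, Theorems \ref{thm:exact} and \ref{thm:upper} show that its extension complexity first grows with the number of edges and later falls back to almost linear.

\begin{cor}\label{cor:random}
With high probability, $\xc(\stab(G(n,n,p)))$ is
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item $(1+o(1))\,n^2p$, if $np\to\infty$ and $np=o(n^{1/8})$;
\item $O(np^{-2}\log^6n)$ for every $p>0$, and $O(n\log^4n)$ for constant $p>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Isolated vertices cost two inequalities each, which does not affect these bounds.

In (i) there are $(1+o(1))n^2p$ edges, which gives the upper bound. The expected number of edges with an end on a cycle of length at most $8$ is $O((np)^9)=o(n^2p)$. Delete the vertices of these cycles, and then all isolated vertices. This passes to a face of the polytope, to which Theorem \ref{thm:exact} applies.

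For (ii), let $k\coloneqq\lceil3p^{-1}\ln n\rceil$. We may assume $k\leqslant n$, since otherwise the bound is trivial. A stable set with $k$ vertices on each side exists with probability at most $n^{2k}e^{-pk^2}\leqslant n^{-k}$. Now apply Theorem \ref{thm:upper}.
\end{proof}

For $p=n^{-1/4}$, with high probability the graph has no $K_{9,9}$, has $\Theta(n^{7/4})$ edges, and has extension complexity $O(n^{3/2}\log^6n)$. So the hypotheses of Theorem \ref{thm:grids} cannot be replaced by excluding a large fixed biclique. We do not know whether the equality in Theorem \ref{thm:exact} holds for all bipartite graphs without $4$-cycles, and in particular for the incidence graphs of projective planes studied in \cite{AFFHM}.

\end{document}
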